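\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\Ts}{T^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Pure Exploration for Linear Bandits\\ Is Inherently Sequential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-optimal \emph{best-arm identification} in \emph{linear bandits} rests on a transductive optimal design, which existing methods approach through a long sequence of matrix inversions. A near G-optimal design takes only logarithmically many inversions, but can waste a factor $d$ in samples. We show that this contrast cannot be removed. First, for deterministic algorithms that reweight the arms using inner products in the inverse design matrix, we determine the trade-off up to logarithmic factors: a design within a factor $\rho\ge2$ of optimal takes $(d/\rho)^{1/3}$ inversions. Second, for arbitrary algorithms, we prove that approximating the characteristic time of an instance of size $n$ within a factor $2^{(\log n)^{1-\eps}}$ is $\mathsf P$-hard under polylogarithmic-space reductions. Unless all of $\mathsf P$ has circuits of polylogarithmic depth, no learner of polylogarithmic depth comes within that factor of the optimal sample complexity. Finally, the same hardness holds for A- and E-optimal design and for $\ell_1$ and $\ell_\infty$ regression. Under the same assumption, this gives a negative answer to the question of whether \emph{covering semidefinite programs} have width-independent parallel solvers.
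\end{abstract}

\section{Introduction}

In fixed-confidence pure exploration, an agent samples noisy arms until it can answer a question about them with error probability at most $\delta$. For linear bandits, the number of samples required as $\delta\to0$ is known. \citet{degenne2020} and \citet{jedra2020} gave algorithms that match the lower bound of \citet{soare2014}.

Much less is known about the computation required. \citet{degenne2020} observed that the optimal sampling proportions and the classical G-optimal design are two cases of one transductive design problem. They noted that the iterative solvers for the G-optimal case had no counterpart with guarantees in general (their Remark~1). They also identified the matrix inversion in each step of their game as its main cost. We ask how many such steps are needed, and whether a different approach could avoid a long sequence of steps altogether.

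\paragraph{Optimal designs.}
Let $\cA\subset\R^d$ be a set of $A$ nonzero \emph{arms} that span $\R^d$, and let $\cB\subset\R^d$ be a set of $B$ nonzero \emph{directions}. A \emph{design} is a point $w$ of the probability simplex $\Sigma_A$. For nonnegative weights $w$, let $V_w=\sum_a w^a aa^\top$ and define $\varphi_b(w)\in(0,\infty]$ by
\begin{equation}\label{eq:phi}
\frac1{\varphi_b(w)}=\min_{y:\ \ip by=1}\ \sum_{a\in\cA}w^a\ip ay^2 .
\end{equation}
When $V_w$ is invertible, $\varphi_b(w)=b^\top V_w^{-1}b$. The transductive design problem is
\[
\Phi^\star=\min_{w\in\Sigma_A}\Phi(w),\qquad \Phi(w)=\max_{b\in\cB}\varphi_b(w),
\]
and the \emph{ratio} of a design is $\Phi(w)/\Phi^\star$. The case $\cB=\cA$ is G-optimality, where $\Phi^\star=d$ \citep{kiefer1960}. A G-optimal design $w_G$ satisfies $V_w\preceq dV_{w_G}$ for all $w\in\Sigma_A$, so its ratio is at most $d$ for every $\cB$.

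\paragraph{Best-arm identification.}
Pulling arm $a$ returns $\ip\theta a$ plus independent standard Gaussian noise. In best-arm identification (BAI) the agent looks for the unique arm $a^\star$ of largest mean. With $\Delta_a=\ip\theta{a^\star-a}$, the relevant directions are
\[
\cB^\star(\theta)=\{(a^\star-a)/\Delta_a:\ a\ne a^\star\}.
\]
For these directions we write $T_w(\theta)=2\Phi(w)$ and $\Ts(\theta)=2\Phi^\star$. As $\delta\to0$, sampling in proportions $w$ costs about $T_w(\theta)\log(1/\delta)$ samples, and the optimal cost is $\Ts(\theta)\log(1/\delta)$. The quantity $\Ts(\theta)$ is the \emph{characteristic time}. The ratio of a design is thus the factor it wastes in samples.

\paragraph{Reweighting algorithms.}
Our first model describes the iterative methods in use. Each vector $v$ of $\cV=\cA\sqcup\cB$ has a state $c_t(v)$. The initial state says whether $v$ is an arm or a direction, and in BAI it also gives the corresponding mean or gap. A \emph{local rule} assigns to each arm a number that depends only on its state and on the multiset of all states.

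In round $t+1$, a local rule chooses weights $w\ge0$, and a ridge $\eta\ge0$ is chosen from the multiset of states, such that $H=(V_w+\eta I)^{-1}$ exists. Each vector then receives all its inner products:
\[
c_{t+1}(v)=\Big(c_t(v),\ v^\top Hv,\ \text{the multiset of pairs }\big(c_t(v'),\,v^\top Hv'\big),\ v'\in\cV\Big).
\]
After $k$ rounds a local rule outputs a design. The rules are deterministic and otherwise arbitrary. They need not be continuous or computable.

With a uniform start and ties split evenly, this model contains multiplicative algorithms, entropic mirror descent, Frank--Wolfe methods and iteratively reweighted least squares. It also contains the noiseless form of the game of \citet{degenne2020}, in which $\theta$ is known and exponential weights play against best responses.

\paragraph{Shallow algorithms.}
Our second model makes no structural assumption. An instance has \emph{size at most $n$} if it consists of at most $n$ vectors of dimension at most $n$, with coordinates $i/j$ for integers $|i|\le n$ and a common denominator $j\le n$. An algorithm is \emph{shallow} if it is a family of Boolean circuits of fan-in two and depth $(\log n)^{O(1)}$. It may be randomized, with success probability $2/3$, and it may be nonuniform.

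Matrix inversion is shallow \citep{csanky1976}, and so is any computation in polylogarithmic space \citep{borodin1977}. The model therefore covers polylogarithmically many rounds of linear algebra at polynomial precision, with polynomially many operations in parallel in each round. It is a standard conjecture that some language in $\mathsf P$ has no circuits of polylogarithmic depth.

\paragraph{Contributions.}
\textbf{1)} We prove unconditionally that $k$ rounds of reweighting leave a ratio $\Omega(d/k^3)$ on an explicit BAI instance. With polylogarithmically many rounds, the G-optimal design is thus worst-case optimal up to logarithmic factors, although it ignores $\theta$.
\textbf{2)} We show that even a very rough approximation of $\Ts(\theta)$ is enough to evaluate an arbitrary Boolean circuit. Under the conjecture above, this separates the sample complexity of shallow learners from that of polynomial-time learners. It also rules out width-independent parallel solvers for covering semidefinite programs.
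\textbf{3)} We give a reweighting algorithm for every transductive design problem that matches the first bound up to logarithmic factors.

\section{Lower Bounds}\label{sec:lower}

Both lower bounds come from instances with a single direction $b$. Two additional arms turn them into ordinary BAI instances (Lemma~\ref{lem:embed}).

\paragraph{Representations and certificates.}
We use the elementary part of the theorem of \citet{elfving1952}.

\begin{lemma}\label{lem:elfving}
If $b=\sum_a x^a a$, then the design $w^a=|x^a|/\|x\|_1$ has $\varphi_b(w)\le\|x\|_1^2$. If $\ip by=1$ and $|\ip ay|\le\beta$ for all arms, then $\varphi_b(w)\ge\beta^{-2}$ for every design.
\end{lemma}
\begin{proof}
Whenever $\ip by=1$, the first design satisfies $1\le\sum_a|x^a||\ip ay|\le\|x\|_1(\sum_aw^a\ip ay^2)^{1/2}$. Both claims now follow from~\eqref{eq:phi}.
\end{proof}

\paragraph{Reweighting algorithms.}
The first bound is proved in Appendix~\ref{app:chain}.

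\begin{theorem}\label{th:rounds}
For all $d\ge2$ and $k\ge0$ there is a BAI instance, with dimension at most $d$ and at most $d+2$ arms, on which the output $w$ of every $k$-round reweighting algorithm satisfies
\[
T_w(\theta)\ \ge\ \frac{d}{80\,(2k+1)^3}\ \Ts(\theta).
\]
\end{theorem}

The arms form a chain of $D$ layers with $q$ arms each. One arm per layer gives a telescoping representation of $b$, so $\Phi^\star\le D^2$. A design that does not favor the last of these arms has $\varphi_b=\Omega(q)$.

Each layer meets its two neighbors through disjoint sets of Fourier characters. As long as its weights are equal, it passes nothing from one neighbor to the other. The useful arms are therefore found only a bounded number of layers at a time. Taking $D$ of order $k$ and $q$ of order $d/k$ gives the theorem. The proof is unchanged if each round may invert any number of matrices in parallel.

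\paragraph{Arbitrary algorithms.}
An algorithm that reads the coordinates of the arms can solve the previous instance quickly. To obtain a bound for all algorithms, we let the chain carry a computation. For $p\in(0,\infty)$ let $\Psi_p(w)=(\tr V_w^{-p})^{1/p}$, and let $\Psi_\infty(w)=1/\lambda_{\min}(V_w)$. The cases $p=1$ and $p=\infty$ are A- and E-optimality. The minimum of $\Psi_\infty$ is the value of the covering semidefinite program
\begin{equation}\label{eq:cover}
\min\Big\{\sum_a z^a:\ z\ge0,\ \sum_a z^a aa^\top\succeq I\Big\}.
\end{equation}

\begin{theorem}\label{th:hard}
Fix $\eps\in(0,1)$. Suppose that a shallow algorithm finds, within a factor $2^{(\log n)^{1-\eps}}$, either the optimal value or an optimal solution of one of the following problems:
\begin{enumerate}
\item[(i)] transductive design with a single direction;
\item[(ii)] minimizing $T_w(\theta)$ in BAI, with $\theta$ given;
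\item[(iii)] minimizing $\Psi_p$ for a fixed $p\in(0,\infty]$, which includes program~\eqref{eq:cover};
\item[(iv)] $\ell_1$ regression or $\ell_\infty$ regression.
\end{enumerate}
Then every language in $\mathsf P$ has circuits of polylogarithmic depth. If the algorithm is a deterministic Turing machine running in polylogarithmic space, then every language in $\mathsf P$ is decidable in polylogarithmic space, and $\mathsf{PSPACE}=\mathsf{EXP}$.
\end{theorem}

The proof is in Appendix~\ref{app:circuit}. The usual encoding of a circuit as a linear program relies on nonnegative variables and on exponentially high precision. We have neither. The coefficients in Lemma~\ref{lem:elfving} may be signed, and the approximation factor exceeds any polynomial in the size of the circuit. For a rejected input we need a certificate $y$ that is small in \emph{absolute value} on every arm.

Following \citet{feige1997}, we encode the state of the circuit after each gate by a multilinear polynomial. An arm consists of a claimed restriction of this polynomial to a curve, minus the claim that results from applying the next gate. The certificate measures agreement with the true polynomials. For a true claim, the two terms cancel. A false claim has little agreement, because distinct low-degree polynomials rarely coincide. We apply the gate \emph{reversibly}, so a false claim stays false, and then both terms are small.

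\paragraph{Sample complexity.}
A bandit algorithm need not compute a design explicitly, so we treat it separately. A \emph{shallow learner} is a randomized circuit of depth $(\log n)^{O(1)}$ and size $2^{(\log n)^{O(1)}}$ that receives $\cA$ and may contain \emph{sampling gates}. Such a gate reads the index of an arm and a count, pulls the arm that many times, and returns the sum of the rewards in a fixed quantization. Counts and returned values have $(\log n)^{O(1)}$ bits. The learner outputs an arm or abstains. We write $\tau$ for its total number of pulls.

\begin{theorem}\label{th:samples}
Fix $\eps\in(0,1)$. Suppose that a shallow learner has the following two properties.
\begin{enumerate}
\item[(a)] For every $\cA$ and $\theta$, it returns a suboptimal arm with probability at most $1/10$.
\item[(b)] On every BAI instance $(\cA,\theta)$ of size at most $n$, with probability at least $1/2$ it returns the best arm and $\tau\le2^{(\log n)^{1-\eps}}\big(\Ts(\theta)+A^2\big)$.
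\end{enumerate}
Then every language in $\mathsf P$ has circuits of polylogarithmic depth.
\end{theorem}

For comparison, the elimination algorithm of \citet{fiez2019} uses $(\log n)^{O(1)}(\Ts(\theta)+A^2)$ samples on such instances, in $O(\log n)$ batches, and its designs can be computed in polynomial time. The obstacle in Theorem~\ref{th:samples} is therefore the computation between batches.

\begin{remark}
In Theorem~\ref{th:hard}(i) the arms depend on the circuit but not on its input. In Theorem~\ref{th:hard}(ii) and Theorem~\ref{th:samples} a single arm depends on the input. The results thus allow unlimited preprocessing of the other arms. The data are polynomially bounded, so allowing a polylogarithmic dependence on their magnitude does not help either.
\end{remark}

\section{Algorithm}\label{sec:algo}

We now show that the exponent in Theorem~\ref{th:rounds} is the right one, for every set of directions.

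\subsection{Notation}

\paragraph{Starting design.}
In $O(\log(2A))$ rounds, the fixed-point method of \citet{cohen2019} gives a design $u$ with
\begin{equation}\label{eq:start}
u^a\ge\frac1{2A}\quad\text{and}\quad aa^\top\preceq4d\,V_u\qquad\text{for all }a\in\cA.
\end{equation}
Its short proof is recalled in Appendix~\ref{app:upper}.

\paragraph{Information and scores.}
For a distribution $\pi$ on $\cB$ and positive weights $w$, not necessarily normalized, let $|w|=\sum_aw^a$ and
\[
\mathcal E_\pi(w)=\Big(\sum_b\pi^b\varphi_b(w)\Big)^{-1},\qquad
g^a=\mathcal E_\pi(w)^2\sum_b\pi^b\,(a^\top V_w^{-1}b)^2 .
\]
The score $g^a$ is the derivative of the information $\mathcal E_\pi$ with respect to $w^a$. Given $\eps\in(0,1/2]$ and $\rho\ge1+\eps$, set
\[
\kappa=2d^{1/3}\rho^{1/6},\qquad
T=\Big\lceil\frac6\eps\Big(\frac d\rho\Big)^{1/3}\log\frac{2A}\eps\Big\rceil,\qquad
J=\Big\lceil\frac{2\log(2B)}{\eps^2}\Big\rceil .
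\]

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Reweighting for transductive design}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\cA$, $\cB$, $\eps$, $\rho$
\STATE Compute $u$ satisfying~\eqref{eq:start} and let $\pi$ be uniform on $\cB$
\FOR{$j=1,\dots,J$}
\FOR{each level $\ell=(1+\eps)^i\,\mathcal E_\pi(u)/\rho$ with integer $0\le i\le\log_{1+\eps}(4d)$}
\STATE $w\leftarrow\eps u$
\FOR{$T$ steps}
\STATE Compute the scores $g^a$ at $w$
\IF{$\max_ag^a\ge\kappa^2\ell$}
\STATE Add mass $\eps/(4d)$ to $w$, split evenly among the arms of largest score
\ELSE
\STATE $w^a\leftarrow w^a\max(1,g^a/\ell)$ for every arm $a$
\ENDIF
\ENDFOR
\STATE Record the design $w/|w|$
\ENDFOR
\STATE Among the designs recorded for this $j$, let $w_j$ maximize $\mathcal E_\pi$
\STATE Set $h_j^b=\min\{2,\ 1/(\mathcal E_\pi(w_j)\varphi_b(w_j))\}$ and update $\pi^b\propto\pi^b\exp(-\eps h_j^b)$
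\ENDFOR
\STATE \textbf{Return} $(w_1+\dots+w_J)/J$
\end{algorithmic}
\end{algorithm}

\paragraph{Order of play.}
In the algorithms of \citet{degenne2020}, the agent runs exponential weights and nature responds. In Algorithm~\ref{alg}, nature runs exponential weights over the directions and the agent responds approximately. Nature's losses can be clipped at $2$, so the outer loop is short whatever the dimension.

\paragraph{Two kinds of steps.}
The inner loop uses the width-reduction principle of \citet{christiano2011}, with the monotone multiplicative update of \citet{ene2019}. Every step buys at least $\ell$ units of information per unit of added weight. A large score yields a large gain in information, so there are few additive steps. When all scores are moderate, some weight grows geometrically, so there are few multiplicative steps. The threshold $\kappa$ balances the two counts.

\begin{theorem}\label{th:upper}
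Let $\eps\in(0,1)$ and $\rho\in[1,d]$. Run with parameters $\eps/10$ and $(1+\eps/10)\rho$, Algorithm~\ref{alg} is a reweighting algorithm that returns a design of ratio at most $(1+\eps)\rho$ in
\[
O\Big((d/\rho)^{1/3}\,\eps^{-4}\,\log(2A/\eps)\,\log(2B)\,\log(2d)\Big)
\]
rounds.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Theorems~\ref{th:rounds} and~\ref{th:upper} together cover the whole range between G-optimality, at $\rho=d$, and a constant multiple of the optimal sample complexity, which takes about $d^{1/3}$ rounds.

\section{Related Work}

\paragraph{Designs for linear bandits.}
Transductive designs entered BAI with \citet{soare2014} and \citet{fiez2019}. \citet{jedra2020} reduce their cost by recomputing them rarely, while \citet{degenne2020} spread one computation over the sampling steps. Design problems of this kind are solvable in polynomial time by conic programming (see, e.g., \citealp{sagnol2011}). The logarithmic round count for G-optimality is due to \citet{cohen2019}. \citet{maiti2026} separate adaptive from non-adaptive sampling in linear bandits. Our bounds concern a different resource, and Theorems~\ref{th:rounds} and~\ref{th:hard} hold even when $\theta$ is known.

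\paragraph{Reweighted least squares.}
\citet{christiano2011} obtained the exponent $1/3$ for maximum flow, and \citet{chin2013} and \citet{ene2019} extended it to regression. \citet{jambulapati2022} replaced the number of rows by the dimension, using Lewis weights, which play the role of our starting design. The inner loop of Algorithm~\ref{alg} adapts these ideas. Chain constructions are classical in lower bounds for black-box convex optimization \citep{nemirovski1994,carmon2020}, but those bounds do not concern weighted least-squares solves on an explicit matrix. To our knowledge, Theorem~\ref{th:rounds} is the first to show that the exponent $1/3$ is optimal for a general class of reweighting rules (see also Remark~\ref{rem:bp}).

\paragraph{Packing and covering programs.}
Packing and covering linear programs can be approximated in polylogarithmic depth, independently of the magnitude of their coefficients, or \emph{width} \citep{luby1993}. So can packing semidefinite programs, with constraint $\sum_iz^iM_i\preceq I$, and their duals \citep{jain2011,allenzhu2016}. \citet{jain2012} added covering constraints when these are diagonal. A solver allowing general matrix covering constraints, as in~\eqref{eq:cover}, was announced by \citet{jambulapati2020}. A later version of their preprint reports an error in the analysis, and to our knowledge the question had remained open. Theorem~\ref{th:hard} shows that such a parallel solver would make all of $\mathsf P$ shallow, even if it handled only rank-one matrices and a constant approximation factor.

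\paragraph{Parallel hardness of approximation.}
Approximating a general linear program is $\mathsf P$-hard \citep{serna1991,megiddo1992}. \citet{kalai2016} proved a version with preprocessing, under quasi-polynomial reductions, using no-signaling proofs. These results use one-sided constraints that cannot be relaxed by a constant factor, so they do not apply to minimizing a norm over an affine space. The layer-by-layer polynomial encoding that we use comes from this literature, in particular from \citet{feige1997}. Reversible simulation goes back to \citet{bennett1973}. Our contribution is to combine the two into a certificate that withstands signed coefficients.

\section{Conclusion}

G-optimality and asymptotic optimality are cases of the same design problem, but they differ sharply in computational depth. The first takes logarithmically many inversions. The second takes about $d^{1/3}$ for reweighting algorithms, and no shallow algorithm approaches it unless all of $\mathsf P$ is shallow.

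Each lower bound has a limitation. Theorem~\ref{th:rounds} is tight and unconditional, but does not cover algorithms that break the symmetry between arms at random. Theorem~\ref{th:hard} covers all algorithms, but it is conditional, its reduction has quasi-polynomial size, and its factor is subpolynomial. We do not know whether a polynomial-size reduction exists, or whether some shallow algorithm attains ratio $d^{1-c}$ for a constant $c>0$. Neither theorem bounds total sequential running time.

\appendix

\section{Outline}
\begin{itemize}
\item Appendix~\ref{app:embed} turns a single direction into a BAI instance.
\item Appendix~\ref{app:chain} proves Theorem~\ref{th:rounds}.
\item Appendix~\ref{app:circuit} encodes circuits as designs and proves Theorems~\ref{th:hard} and~\ref{th:samples}.
\item Appendix~\ref{app:upper} proves Theorem~\ref{th:upper}.
\end{itemize}

\section{From One Direction to Best-Arm Identification}\label{app:embed}

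Let $\cA_0$ span $\R^{d_0}$. Let $b,\vartheta\in\R^{d_0}$ satisfy
\begin{equation}\label{eq:vartheta}
\ip\vartheta b=1\qquad\text{and}\qquad|\ip\vartheta a|\le1\quad\text{for all }a\in\cA_0 .
\end{equation}
Add one coordinate, with unit vector $e$. For $\sigma\in(0,1]$, define
\[
\cA=\cA_0\cup\{e,\ e-\sigma b\},\qquad A=|\cA|,\qquad\gamma=\frac1{3A},\qquad\theta=e+\gamma\vartheta .
\]

\begin{lemma}\label{lem:embed}
The unique best arm is $e$. If $b=\sum_{a\in\cA_0}x^aa$, then $\Ts(\theta)\le4\|x\|_1^2/\gamma^2$. For every $w\in\Sigma_A$ and every $y\in\R^{d_0}$ with $\ip by=1$,
\[
T_w(\theta)\ \ge\ \frac2{\gamma^2}\Big(\sigma^2+\sum_{a\in\cA_0}w^a\ip ay^2\Big)^{-1}.
\]
\end{lemma}
\begin{proof}
The arm $e$ has mean $1$. The arm $e-\sigma b$ has gap $\sigma\gamma$, so its direction is $b/\gamma$. The other gaps are at least $1-\gamma\ge1/2$. The lower bound follows by using $y$ in~\eqref{eq:phi}, since $\ip ey=0$ and $\ip{e-\sigma b}y=-\sigma$.

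For the upper bound, let $w$ be the average of the design of Lemma~\ref{lem:elfving} and the uniform design. Then $\varphi_{b/\gamma}(w)\le2\|x\|_1^2/\gamma^2$. For $a\in\cA_0$, Cauchy--Schwarz gives $\varphi_{e-a}(w)\le1/w^e+1/w^a\le4A$. Therefore
\[
T_w(\theta)\le\max\big(4\|x\|_1^2/\gamma^2,\ 32A\big).
\]
By~\eqref{eq:vartheta}, $\|x\|_1\ge1$. The first term is thus at least $36A^2$ and is the larger one.
\end{proof}

\section{Proof of the Lower Bound for Reweighting Algorithms}\label{app:chain}

Let $D=2k+1$. If $d<16D$, the claimed factor is below $1$ and there is nothing to prove. Otherwise let $q=4^r$ be the largest power of $4$ with $Dq\le d$. Then $q\ge16$ and $q>d/(4D)$.

\subsection{The instance}

Write $\xi\in\F_2^{2r}$ as $(\xi',\xi'')$ with two halves in $\F_2^r$, and let $\psi(\xi)=\xi'\cdot\xi''$. For $j\ge0$ let $S_j=\{\xi:\psi(\xi)=j\bmod2\}$, and define
\[
h_j(s)=\big((-1)^{\xi\cdot s}\big)_{\xi\in S_j}\in\R^{S_j},\qquad s\in\F_2^{2r}.
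\]
Summing first over $\xi''$ gives $\sum_\xi(-1)^{\psi(\xi)+\xi\cdot s}=\pm\sqrt q$ for every $s$. Hence $|S_j|=(q\pm\sqrt q)/2$, and
\begin{equation}\label{eq:coherence}
\frac{|\ip{h_j(s)}{h_j(0)}|}{|S_j|}=\frac{\sqrt q}{2|S_j|}\le\frac1{\sqrt q-1}\qquad\text{for }s\ne0 .
\end{equation}
Distinct characters are orthogonal and $S_{j-1}\cap S_j=\emptyset$, so
\begin{equation}\label{eq:orth}
\sum_sh_j(s)h_j(s)^\top=qI,\qquad\sum_sh_{j-1}(s)h_j(s)^\top=0 .
\end{equation}

Let $\R^{d_0}$ be the direct sum of $D$ \emph{blocks} $\R^{S_0},\dots,\R^{S_{D-1}}$. We write $[v]_j$ for the vector $v$ placed in block $j$, with the convention $[v]_D=0$. The set $\cA_0$ consists of the arms
\[
a_{i,s}=[h_{i-1}(s)]_{i-1}-[h_i(s)]_i,\qquad1\le i\le D,\quad s\in\F_2^{2r}.
\]
They span $\R^{d_0}$ by~\eqref{eq:orth}. Let
\[
b=[h_0(0)]_0=\sum_{i=1}^Da_{i,0}.
\]
Let $\vartheta$ be the unit vector of the coordinate $\xi=0$ of block $0$, so that~\eqref{eq:vartheta} holds. Apply Appendix~\ref{app:embed} with $\sigma=q^{-1/2}$. The resulting instance has dimension at most $Dq\le d$ and has $Dq+2$ arms. By Lemma~\ref{lem:embed},
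\begin{equation}\label{eq:Tchain}
\Ts(\theta)\le4D^2/\gamma^2 .
\end{equation}

The gap of $a_{i,s}$ depends only on $i$; call it $\Delta_i$. \emph{Layer $i$} consists of the arms $a_{i,s}$ and the directions $(e-a_{i,s})/\Delta_i$. We call the remaining vectors $e$, $e-\sigma b$ and $b/\gamma$ \emph{special}. A layer is \emph{uniform} if all its arms have the same state and all its directions have the same state.

\subsection{Uniform layers}

\begin{lemma}\label{lem:uniform}
After $t$ rounds, every layer $i\ge2t+1$ is uniform.
\end{lemma}
\begin{proof}
This holds for $t=0$. Assume it for $t$, and set $i_0=2t+1$. The weights of the next round are constant on each layer $i\ge i_0$. By~\eqref{eq:orth}, such a layer contributes to $V_w$ a multiple of the identity on each block it touches, and no cross term. All other arms lie in the subspace $Z$ spanned by $e$ and the blocks $0,\dots,i_0-1$. Hence $H=(V_w+\eta I)^{-1}$ preserves $Z$ and acts as a scalar on each block $j\ge i_0$.

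Consider an arm or direction $v=\alpha e+\alpha'a_{i,s}$ of a layer $i\ge i_0+2$. The coefficients $\alpha,\alpha'$ do not depend on $s$, and $Ha_{i,s}$ lies in blocks of index at least $i_0+1$. We examine $v^\top Hv'$ for $v'\in\cV$.

If $v'$ is special or belongs to a layer of index at most $i_0$, it has no component in those blocks. Then $v^\top Hv'=\alpha\,e^\top Hv'$, which does not depend on $s$.

Otherwise $v'=\tilde\alpha e+\tilde\alpha'a_{i',s'}$ with $i'\ge i_0+1$. Both $a_{i,s}$ and $a_{i',s'}$ are orthogonal to $Z$, so
\[
v^\top Hv'=\alpha\tilde\alpha\,e^\top He+\alpha'\tilde\alpha'\,a_{i,s}^\top Ha_{i',s'} .
\]
This depends on $(s,s')$ only through $s+s'$, because $\ip{h_j(s)}{h_j(s')}$ does. The state of $v'$ does not depend on $s'$. As $s'$ varies, the multiset of pairs $(c_t(v'),v^\top Hv')$ is therefore independent of $s$. The case $v'=v$ shows that $v^\top Hv$ is independent of $s$ too. Thus $c_{t+1}(v)$ does not depend on $s$.
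\end{proof}

\subsection{Proof of Theorem~\ref{th:rounds}}

By Lemma~\ref{lem:uniform}, the output $w$ is constant on the $q$ arms of layer $D$. In particular $a_{D,0}$ has weight at most $1/q$. Take
\[
y=\sum_{j=0}^{D-1}\frac{[h_j(0)]_j}{|S_j|}.
\]
Then $\ip by=1$ and $\ip{a_{D,0}}y=1$, while $\ip{a_{i,0}}y=0$ for $i<D$. For $s\ne0$, \eqref{eq:coherence} gives $|\ip{a_{i,s}}y|\le2/(\sqrt q-1)$. Since $q\ge16$,
\[
\sum_{a\in\cA_0}w^a\ip ay^2\le\frac4{(\sqrt q-1)^2}+\frac1q\le\frac9q .
\]
Lemma~\ref{lem:embed} yields $T_w(\theta)\ge q/(5\gamma^2)$. With~\eqref{eq:Tchain},
\[
\frac{T_w(\theta)}{\Ts(\theta)}\ge\frac q{20D^2}\ge\frac d{80D^3},
\]
which is the claim.\qed

\begin{remark}\label{rem:bp}
The same argument applies to basis pursuit on $(\cA_0,\{b\})$. Coefficients $x$ chosen by a local rule after $k$ rounds are constant on layer $D$. If they represent $b$, pairing with $y$ gives $\|x\|_1\ge\sqrt q/3$, whereas the optimum is at most $D$. Since there are $Dq$ vectors, a constant-factor approximation with $A$ vectors needs $\Omega(A^{1/3})$ rounds.
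\end{remark}

\section{Proofs of the Lower Bounds for Arbitrary Algorithms}\label{app:circuit}

\subsection{Encoding a circuit}

\begin{lemma}\label{lem:circuit}
Consider a circuit of NAND gates with $N$ wires, counting its inputs. Let $m\ge\max(2,\log_2N)$ be an integer, let $q>2m+2$ be a prime, and put $\beta=2m/(q-2)$.

There is a set $\cA_0$ of at most $2Nq^{3m+1}$ integer vectors, with entries bounded by $q$, that contains the canonical basis. It comes with a vector $\vartheta$, and neither depends on the input of the circuit. For each input there is a vector $b$, with entries in $\{0,(q-2)q^{-m}\}$ and $\|b\|_2\le1$, such that~\eqref{eq:vartheta} holds and:
\begin{enumerate}
\item[(a)] if the circuit accepts, then $b=\sum_ax^aa$ for some $x$ with $\|x\|_1\le N$;
\item[(b)] if the circuit rejects, then some $y$ has $\ip by=1$ and $|\ip ay|\le\beta$ for all $a\in\cA_0$.
\end{enumerate}
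\end{lemma}

\begin{proof}
\textbf{States of the circuit.}
Write $\F=\F_q$ and identify the wires with distinct points of $\{0,1\}^m\subset\F^m$. Order the gates topologically as $t=1,\dots,D$, where $D<N$. Gate $t$ reads wires $u_t,v_t$ and writes on a new wire $o_t$. Let $u_{D+1}=v_{D+1}$ be the output wire.

For $0\le t\le D$, let $P_t:\F^m\to\F$ be the multilinear polynomial that equals the true wire values on the inputs and on $o_1,\dots,o_t$, and is zero elsewhere on $\{0,1\}^m$. Let $L_t$ be the multilinear polynomial that is $1$ at $o_t$ and zero elsewhere on $\{0,1\}^m$. Then, for $1\le t\le D$,
\begin{equation}\label{eq:gate}
P_t=P_{t-1}+\big(1-P_{t-1}(u_t)P_{t-1}(v_t)\big)L_t,\qquad L_t(u_t)=L_t(v_t)=0 .
\end{equation}

\textbf{Curves and claims.}
For $1\le t\le D+1$ and $c\in\F^m$, define the curve
\[
\zeta_{t,c}(s)=(1-s)u_t+s\,v_t+s(1-s)\,c,\qquad s\in\F .
\]
For each $s\notin\{0,1\}$, the map $c\mapsto\zeta_{t,c}(s)$ is a bijection of $\F^m$. Let $\mathcal P$ be the set of univariate polynomials over $\F$ of degree at most $2m$. It contains $P\circ\zeta_{t,c}$ for every multilinear $P$. For $t\le D$ define $U_{t,c}:\mathcal P\to\mathcal P$ by
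\[
U_{t,c}f=f+\big(1-f(0)f(1)\big)\,L_t\circ\zeta_{t,c}.
\]
By~\eqref{eq:gate}, $U_{t,c}f$ agrees with $f$ at $0$ and at $1$. Hence $f$ can be recovered from $U_{t,c}f$, and $U_{t,c}$ is injective. Also by~\eqref{eq:gate}, it maps $P_{t-1}\circ\zeta_{t,c}$ to $P_t\circ\zeta_{t,c}$. Therefore
\begin{equation}\label{eq:reversible}
f=P_{t-1}\circ\zeta_{t,c}\quad\Longleftrightarrow\quad U_{t,c}f=P_t\circ\zeta_{t,c}.
\end{equation}

\textbf{Arms.}
The space is the direct sum of blocks $0,\dots,D$. Each is a copy of $\R^{\F^m\times\F}$, with canonical basis $(\mathbf e_{z,\omega})$. As before, $[v]_t$ denotes $v$ placed in block $t$. For a curve $\zeta$ and $f\in\mathcal P$, let
\[
G(\zeta,f)=\sum_{s\in\F\setminus\{0,1\}}\mathbf e_{\zeta(s),f(s)} .
\]
The set $\cA_0$ consists of the canonical basis and, for all $c\in\F^m$, the vectors
\begin{align*}
a_{t,c,f}&=[G(\zeta_{t,c},f)]_{t-1}-[G(\zeta_{t,c},U_{t,c}f)]_t, &&1\le t\le D,\ f\in\mathcal P,\\
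a_{D+1,c,f}&=[G(\zeta_{D+1,c},f)]_D, &&f\in\mathcal P\text{ with }f(0)=1 .
\end{align*}
They do not depend on the input. Their number and entries are as stated, since $|\mathcal P|=q^{2m+1}$.

For a multilinear $P$, let $\Gamma(P)=\sum_{z\in\F^m}\mathbf e_{z,P(z)}$ be the indicator of its graph. Set
\[
b=(q-2)q^{-m}\,[\Gamma(P_0)]_0 .
\]
Then $\|b\|_2^2=(q-2)^2q^{-m}\le1$. Let $\vartheta$ equal $1/(q-2)$ on every coordinate of block $0$ and zero elsewhere. This gives~\eqref{eq:vartheta}.

\textbf{Accepted inputs.}
Let $c$ be uniform on $\F^m$. For $s\notin\{0,1\}$ the point $\zeta_{t,c}(s)$ is then uniform, so
\[
\E_c\,G(\zeta_{t,c},P\circ\zeta_{t,c})=(q-2)q^{-m}\,\Gamma(P)
\]
for every $t$ and every multilinear $P$. Put $f_{t,c}=P_{t-1}\circ\zeta_{t,c}$. If the circuit accepts, then $f_{D+1,c}(0)=1$, so $a_{t,c,f_{t,c}}$ is an arm for every $t\le D+1$. By~\eqref{eq:reversible}, the sum
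\[
\sum_{t=1}^{D+1}\E_c\,a_{t,c,f_{t,c}}
\]
telescopes to $b$. Its coefficients have $\ell_1$ norm $D+1\le N$, which proves (a).

\textbf{Rejected inputs.}
Take
\[
y=\frac1{q-2}\sum_{t=0}^D[\Gamma(P_t)]_t .
\]
Then $\ip by=1$, and the canonical basis vectors have inner product at most $1/(q-2)\le\beta$ with $y$.

The number $\ip{[G(\zeta,f)]_t}y$ is the fraction of points $s\in\F\setminus\{0,1\}$ at which $f(s)=P_t(\zeta(s))$. It equals $1$ if $f=P_t\circ\zeta$. Otherwise it lies in $[0,\beta]$, because distinct elements of $\mathcal P$ agree on at most $2m$ points.

For $t\le D$, the inner product $\ip{a_{t,c,f}}y$ is a difference of two such numbers. By~\eqref{eq:reversible}, either both equal $1$ or both lie in $[0,\beta]$. In each case $|\ip{a_{t,c,f}}y|\le\beta$.

For $t=D+1$ we have $f(0)=1$, while $P_D(\zeta_{D+1,c}(0))=0$ because the circuit rejects. Thus $f\ne P_D\circ\zeta_{D+1,c}$, and the inner product lies in $[0,\beta]$. This proves (b).
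\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}

\paragraph{Parameters.}
A language in $\mathsf P$ has logspace-uniform NAND circuits of polynomial size $N$. Let $m=\lceil\log_2N\rceil$, fix an integer $k\ge\max(2,1/\eps)$, and let $q$ be the least prime above $2^{m^k}$. Apply Lemma~\ref{lem:circuit}.

All the instances below have size at most $n=q^{Cm}$, for a constant $C$ that may depend on $p$. Thus $\log n=O(m^{k+1})$ is polylogarithmic in $N$. Write $\rho=2^{(\log n)^{1-\eps}}$. Since $(k+1)(1-\eps)<k$, we have $\rho=q^{o(1)}$. Also $mN=q^{o(1)}$, so
\begin{equation}\label{eq:gap}
\rho^2N^2\beta^2\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}
For each problem we now show that the optimal values for accepted and rejected inputs are separated by a factor $\Omega(1/(N\beta))=q^{1-o(1)}$, which is much larger than $\rho^2$.

\paragraph{Problem (i).}
By Lemmas~\ref{lem:elfving} and~\ref{lem:circuit}, $\Phi^\star\le N^2$ for accepted inputs and $\Phi^\star\ge\beta^{-2}$ for rejected ones.

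\paragraph{Problem (ii).}
Apply Appendix~\ref{app:embed} with $\sigma=\beta$. Then $\Ts(\theta)\le4N^2/\gamma^2$ for accepted inputs and $\Ts(\theta)\ge1/(\gamma\beta)^2$ for rejected ones.

\paragraph{Problem (iii).}
Let $d$ be the dimension of $\cA_0$. Set $K=2d^{1+\lceil1/p\rceil}$ and
\[
M=I+(K-1)\frac{bb^\top}{\|b\|_2^2},\qquad\mu=\frac{K^2}{\|b\|_2^2}\ge K^2 .
\]
Replace each arm $a$ by $M^{-1}a$. The inverse design matrix becomes $MV_w^{-1}M$, where $V_w$ and $\varphi_b$ still refer to the original arms. Its quadratic form at $b/\|b\|_2$ is $\mu\varphi_b(w)$. Hence every design satisfies
\begin{equation}\label{eq:psi}
\Psi_p(w)\ge\mu\,\varphi_b(w),
\end{equation}
which is at least $\mu\beta^{-2}$ for rejected inputs.

For an accepted input, average the design of Lemma~\ref{lem:elfving} with the uniform design on the canonical basis. Then $\varphi_b(w)\le2N^2$ and $V_w^{-1}\preceq2dI$. Since $M$ is the identity on $b^\perp$, all eigenvalues of $MV_w^{-1}M$ but the largest are at most $2d$. The largest is at most the trace, which is at most $2d^2+2\mu N^2\le3\mu N^2$. For finite $p$, our choice of $K$ gives $d(2d)^p\le\mu^p$. In all cases $\Psi_p(w)\le3\cdot2^{1/p}\mu N^2$.

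\paragraph{Problem (iv).}
The minimum of $\|x\|_1$ subject to $\sum_ax^aa=b$ is at most $N$ for accepted inputs and at least $1/\beta$ for rejected ones. Let $X$ be the matrix whose columns are the arms outside the canonical basis. This minimum equals $\min_{x'}(\|x'\|_1+\|b-Xx'\|_1)$, which is an unconstrained $\ell_1$ regression.

Similarly, the minimum of $\max_a|\ip ay|$ subject to $\ip by=1$ is at least $1/N$ for accepted inputs and at most $\beta$ for rejected ones. Eliminating one coordinate of $y$ makes this an unconstrained $\ell_\infty$ regression.

\paragraph{Deciding the language.}
In each case a $\rho$-approximation of the value decides, for large $N$, whether the circuit accepts. So does a $\rho$-approximate solution. For regression, we evaluate its objective. For a design, we average it with the uniform design, which at most doubles $\varphi_b$ and $T_w$. We then evaluate $\varphi_b$ or $T_w$ by one matrix inversion, using~\eqref{eq:psi} in case (iii).

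The input of the circuit enters only through the values $P_0(z)$. Each is a sum of at most $N$ elements of $\F$, so the instance is built in depth polylogarithmic in $N$. Composing with the assumed algorithm gives randomized circuits of polylogarithmic depth for the language. A majority of $O(N)$ independent copies errs with probability less than $2^{-N}$ on each input. Some fixed choice of the random bits is therefore correct on all inputs.

The prime $q$ and every entry of the instance can also be computed in space polylogarithmic in $N$. A polylogarithmic-space algorithm can thus be run on the instance by recomputing entries on demand, which decides the language in polylogarithmic space. Padding inputs to exponential length then gives $\mathsf{EXP}\subseteq\mathsf{PSPACE}$.\qed

\subsection{Proof of Theorem~\ref{th:samples}}

Run the learner on the instance of problem (ii). Let $\tau_0=5\rho N^2/\gamma^2$, and let $\Omega$ be the event that it returns $e$ with $\tau\le\tau_0$.

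If the circuit accepts, then $\Ts(\theta)+A^2\le5N^2/\gamma^2$. By property (b), $\mathbb P_\theta(\Omega)\ge1/2$.

If the circuit rejects, let $y$ be the certificate of Lemma~\ref{lem:circuit} and put $\lambda=\theta-2\gamma y$. Under $\lambda$, the arm $e-\beta b$ has mean $1+\beta\gamma$ and $e$ has mean $1$. By property (a), $\mathbb P_\lambda(\Omega)\le1/10$. Every arm satisfies $|\ip{\theta-\lambda}a|\le2\gamma\beta$.

Evaluate the gates in a topological order, drawing the rewards one at a time. The event $\Omega$ is determined by the random bits and the first $\lfloor\tau_0\rfloor$ rewards. By the chain rule, the Kullback--Leibler divergence between their laws under $\theta$ and $\lambda$ is at most
\[
\tau_0\,(2\gamma\beta)^2/2=10\rho N^2\beta^2 .
\]
This tends to zero by~\eqref{eq:gap}. Pinsker's inequality gives $\mathbb P_\theta(\Omega)\le1/5$ for large $N$.

It remains to remove the sampling gates. The means of the arms under $\theta$ do not depend on the input of the circuit. The output law of a sampling gate is therefore a fixed function of the polylogarithmically many bits that it reads. With polylogarithmically many random bits, this law can be sampled within total variation $1/(100S)$, where $S$ is the size of the learner. Any Boolean function of $j$ bits has depth $O(j)$, so each sampling gate can be replaced by an ordinary circuit of polylogarithmic depth. This changes the probability of $\Omega$ by at most $1/100$.

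The counts can be added and compared with $\tau_0$ in polylogarithmic depth. We obtain a randomized circuit that accepts with probability at least $0.49$ or at most $0.21$, according to the value of the original circuit. Repeating it $O(N)$ times, applying a threshold and fixing the random bits completes the proof.\qed

\section{Proof for the Number of Rounds}\label{app:upper}

In the first three subsections, $\eps\in(0,1/2]$ and $\rho\ge1+\eps$ are the parameters given to Algorithm~\ref{alg}.

\subsection{The starting design}

We follow \citet{cohen2019}. Let $u_1$ be uniform and $u_{t+1}^a=u_t^a\varphi_a(u_t)/d$. These are designs, since $\sum_au_t^a\varphi_a(u_t)=d$. By~\eqref{eq:phi}, $1/\varphi_a$ is concave, so $\log\varphi_a$ is convex. The average $\bar u$ of the first $t=\lceil\log_2(2A)\rceil$ iterates therefore satisfies
\[
\log\frac{\varphi_a(\bar u)}d\le\frac1t\log\frac{u_{t+1}^a}{u_1^a}\le\frac{\log A}t\le\log2 .
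\]
The average $u$ of $\bar u$ and the uniform design has $u^a\ge1/(2A)$ and $\varphi_a(u)\le4d$, which is~\eqref{eq:start}.

\subsection{The inner loop}

Fix $\pi$ and write $\mathcal E=\mathcal E_\pi$. Let $R$ be the matrix with columns $\sqrt{\pi^b}\,b$, and call a matrix $Y$ of the same shape \emph{feasible} if $\tr(R^\top Y)=1$. The matrix $Y_w=\mathcal E(w)V_w^{-1}R$ is feasible, and $g^a=\|Y_w^\top a\|^2$. Expanding the square shows that every feasible $Y$ satisfies
\begin{equation}\label{eq:pyth}
\sum_aw^a\|Y^\top a\|^2=\mathcal E(w)+\sum_aw^a\|(Y-Y_w)^\top a\|^2 .
\end{equation}
In particular $\mathcal E(w)$ is the minimum of the left side over feasible $Y$. Let $\mathcal E^\star$ be the supremum of $\mathcal E$ over designs with positive weights. Then $\mathcal E^\star\ge1/\Phi^\star$, and
\begin{equation}\label{eq:weak}
\max_a\|Y^\top a\|^2\ge\mathcal E^\star\qquad\text{for every feasible }Y .
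\end{equation}

\begin{lemma}\label{lem:gain}
A step that adds the vector $z\ge0$ to $w$ increases $\mathcal E$ by at least $\ell|z|$. An additive step increases it by at least $\eps\kappa^2\ell/(8d)$.
\end{lemma}
\begin{proof}
Let $Y=Y_{w+z}$. By~\eqref{eq:pyth},
\begin{equation}\label{eq:increase}
\mathcal E(w+z)-\mathcal E(w)=\sum_aw^a\|(Y-Y_w)^\top a\|^2+\sum_az^a\|Y^\top a\|^2 .
\end{equation}
We use the inequality $\alpha\|v-v_0\|^2+\alpha'\|v\|^2\ge\frac{\alpha\alpha'}{\alpha+\alpha'}\|v_0\|^2$, valid for $\alpha>0$ and $\alpha'\ge0$.

For a multiplicative step, it bounds~\eqref{eq:increase} below by $\sum_aw^az^ag^a/(w^a+z^a)$. Whenever $z^a>0$ we have $w^a+z^a=w^ag^a/\ell$, so this sum equals $\ell|z|$.

For an additive step, $|z|=\eps/(4d)$, and~\eqref{eq:start} gives $V_z\preceq\eps V_u\preceq V_w$. Replacing $w$ by $z$ in the first sum of~\eqref{eq:increase} can therefore only decrease it. The increase is thus at least $\frac12\sum_az^ag^a\ge\frac12|z|\kappa^2\ell$. This is the second claim, and it implies the first because $\kappa\ge2$.
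\end{proof}

\begin{lemma}\label{lem:inner}
If $\ell\le\mathcal E^\star/\rho$, the weights after $T$ steps satisfy $\mathcal E(w/|w|)\ge(1-\eps)\ell$.
\end{lemma}
\begin{proof}
Suppose not. By homogeneity, $\mathcal E(w)<(1-\eps)\ell|w|$. Lemma~\ref{lem:gain} gives $\mathcal E(w)\ge\ell(|w|-\eps)$. Hence $|w|<1$ and $\mathcal E(w)<\ell$. By Lemma~\ref{lem:gain} again, the number of additive steps is less than
\[
\frac{8d}{\eps\kappa^2}=\frac2\eps\Big(\frac d\rho\Big)^{1/3}.
\]

Let $T_1$ be the number of multiplicative steps. It is positive, by the last bound and the definition of $T$. The average of the matrices $Y_w$ over these steps is feasible. By~\eqref{eq:weak} and the triangle inequality, there is an arm $a$ for which the numbers $r_t=\sqrt{g_t^a/\ell}$ have average at least $\sqrt\rho$ over these steps.

Each $r_t$ is less than $\kappa$, and $\log\max(1,r)\ge(r-1)/\kappa$ for $0\le r\le\kappa$. Step $t$ multiplies $w^a$ by $\max(1,r_t)^2$, so
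\[
1>w^a\ge\frac\eps{2A}\exp\Big(\frac{2(\sqrt\rho-1)T_1}\kappa\Big).
\]
Since $\rho\ge1+\eps$, we have $\sqrt\rho-1\ge\eps\sqrt\rho/4$. It follows that
\[
T_1<\frac4\eps\Big(\frac d\rho\Big)^{1/3}\log\frac{2A}\eps .
\]
As $\log(2A/\eps)>1$, the two counts add up to less than $T$, a contradiction.
\end{proof}

By~\eqref{eq:start}, $\mathcal E(u)\le\mathcal E^\star\le4d\,\mathcal E(u)$. One of the levels tried by the algorithm therefore lies between $\mathcal E^\star/((1+\eps)\rho)$ and $\mathcal E^\star/\rho$. Let $\pi_j$ be the distribution used in iteration $j$. Lemma~\ref{lem:inner} gives
\begin{equation}\label{eq:vj}
v_j:=\sum_b\pi_j^b\varphi_b(w_j)\le\frac{1+\eps}{1-\eps}\,\rho\,\Phi^\star .
\end{equation}

\subsection{The outer loop}

The losses are $h_j^b=\min\{2,v_j/\varphi_b(w_j)\}$. Since $\min(2,1/x)\ge2-x$ for $x>0$, we have $\sum_b\pi_j^bh_j^b\ge1$.

For losses in $[0,2]$, exponential weights with rate $\eps$ have regret at most $(\log B)/\eps+\eps J/2$ \citep[Theorem~2.2]{cesa2006}. By the choice of $J$, this is at most $\eps J$. Hence $\frac1J\sum_jh_j^b\ge1-\eps$ for every $b$. By concavity of $1/\varphi_b$, the output $\bar w$ satisfies
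\[
\frac1{\varphi_b(\bar w)}\ge\frac1J\sum_j\frac{h_j^b}{v_j}\ge\frac{1-\eps}{\max_jv_j}.
\]
With~\eqref{eq:vj}, its ratio is at most $\rho(1+\eps)/(1-\eps)^2$.

\subsection{Proof of Theorem~\ref{th:upper}}

With the parameters of the theorem, the ratio is at most
\[
\rho\,\Big(\frac{1+\eps/10}{1-\eps/10}\Big)^2\le(1+\eps)\rho .
\]
Each computation of scores, and each evaluation of a design, takes one inversion. A direction obtains $\varphi_b$ from its own inner product. An arm obtains its score from its inner products with the directions, paired with their states, which determine $\pi$. The sums and maxima used by the algorithm are functions of the multiset of all states. The algorithm therefore uses only local rules.

It runs $O(\log(2A))$ rounds to compute $u$, followed by $O(JT\eps^{-1}\log(2d))$ rounds in the two loops. Substituting the values of $J$ and $T$ gives the stated bound.\qed

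\end{document}
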